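\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Beyond Finite Horizons:\\ Sharp Mean-Field Bounds for Bottleneck Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) on a wide autoencoder with a scalar bottleneck is known to follow a mean-field (MF) flow. The known error bound grows like $e^{CT^2}$ in the training time $T$, depends on the dimension, and presupposes bounded weights. For width $N$ and step sizes $s_k\le\epsilon$, we prove the bound $e^{C\Lambda}(N^{-1/2}+\epsilon^{1/2})$, where $\Lambda=1+\int_0^T\sqrt{\risk(\rho_t)}\,dt+\sum_ks_k^2$ and $\risk(\rho_t)$ is the MF risk. It covers every bottleneck dimension and any number of stacked blocks, and it contains no dimension and no logarithm. If $\sqrt{\risk(\rho_t)}$ is integrable, the finite-width gradient flow has output error $O(N^{-1/2})$ uniformly in time. Even for shallow networks, the best previous rate under this condition was $N^{-1/6}$. We also show that the decay threshold $t^{-2}$ is exact, and that for centered initializations the MF description of an autoencoder fails at time $(2\lambda)^{-1}\log N$, with an explicit $\lambda$.
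\end{abstract}

\section{Introduction}

An autoencoder (AE) learns a representation by passing data through a narrow latent layer from which the data must be recovered. When the encoder and decoder are wide nonlinear networks, training can be described by a PDE for the distribution of their neurons. Das, Bilas, Esser and Mukherjee \cite{DBEM} established this for bottleneck autoencoders (BAEs), extending the mean-field theory of two-layer networks \cite{CB,MMN}. The PDE tells us about the learned representation only while the actual network follows it. This raises a basic question:
\begin{center}
\emph{For how long, and how accurately, does a finite autoencoder follow its mean-field limit?}
\end{center}

\paragraph{Quantitative mean-field theory.} Three lines of work bear on this question.

\emph{i) Bottleneck autoencoders.} For bottleneck dimension $b=1$, Theorem 1 of \cite{DBEM} bounds the gap between the finite-width and MF risks, up to polynomial factors in $T$, by
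\[
Ce^{CT^2}\sqrt{N^{-1}\vee\epsilon}\,\sqrt{d+\log(NT/\epsilon)} .
\]
The constant $C$ grows with the data dimension $d$, and the weights are assumed to remain in a compact set. The bound is informative for $T\lesssim\sqrt{\log N}$.

\emph{ii) Other architectures on finite horizons.} For two-layer networks, \cite{MMM} obtains a dimension-free width requirement, with factor $e^{CT}$ for frozen output weights and $e^{CT^3}$ for trained ones. Multilayer and residual networks are treated in \cite{NP,Chi}, with constants that depend on the horizon.

\emph{iii) Shallow networks on long horizons.} A sufficiently strong ridge penalty gives uniform-in-time bounds \cite{GNS}, and geometric assumptions on the landscape give polynomial horizons \cite{GWB}. Without either, \cite{CRBV} controls time-averaged fluctuations in the limit $N\to\infty$, assuming $\int t\sqrt{\risk(\rho_t)}\,dt<\infty$. Closest to our work is that of Glasgow and Bruna \cite{GB}. For networks with one hidden layer they bound the $L^2$ output error, uniformly in time and up to logarithms, by $(d/N)^{1/6}$ if $\int\sqrt{\risk(\rho_t)}\,dt<\infty$, and by $(d/N)^{1/2}$ if $\int t^2\sqrt{\risk(\rho_t)}\,dt<\infty$. For a risk decaying like $t^{-c}$, their Monte Carlo rate thus needs $c>6$. They ask whether decay slower than $t^{-2}$ suffices or admits a counterexample.

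\paragraph{Our contribution.}
(i) We strengthen Theorem 1 of \cite{DBEM} in its dependence on time, dimension, width and step size. We extend it to all $b$ and to deeper stacks, and we prove that the weights stay bounded on an explicit horizon.
(ii) We obtain the Monte Carlo rate uniformly in time for every $c>2$, for both BAEs and two-layer networks.
(iii) We prove lower bounds: the threshold $c=2$ is exact, and the exponential factor is necessary for BAEs with centered initialization.

\textbf{Technical novelty.}
We use the classical coupling with independent MF particles \cite{Szn,MMN}, and concentration in Hilbert space as in \cite{NP}. From \cite{CRBV,GWB,GB} we take the observation that the Gauss--Newton part of the Hessian is dissipative while the rest has size $\sqrt{\risk}$. Handling late times through the smallness of the risk is also an idea of \cite{GB}.

The new step is a pair of energy estimates. The first lets the particles drift apart like $\sqrt{t/N}$. It absorbs the nonlinear remainder into the dissipation, so it remains valid until $t\approx\sqrt N$. The second shows that the output does not inherit this drift. The drift enters the output only multiplied by the residual or by the speed of the MF particles, and the decrease of the risk pays for both. At $t\approx\sqrt N$, a decreasing and integrable $\sqrt\risk$ is already $O(N^{-1/2})$, so the early and late regimes meet with no loss.

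\begin{remark}[Scope]
As in \cite{DBEM}, the data and the initial weights are bounded in Euclidean norm, and ``dimension-free'' refers to this normalization. The papers \cite{MMM,GB} allow sub-Gaussian inputs. Our improvement over \cite{GB} concerns the exponent of $N$ for bounded data.
\end{remark}

Section~\ref{sec:main} summarizes the results, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:risk} gives the formal statements. Complete proofs are in the appendix.

\section{Main Results}\label{sec:main}

Write $\rho_t$ for the MF solution, $\hat x(\cdot;\mu)$ for the output of the network with neuron distribution $\mu$, and $S(T)=\int_0^T\sqrt{\risk(\rho_t)}\,dt$.

\underline{Result 1a: A dimension-free tracking bound.} Let $\hat\rho_k$ be the empirical measure of SGD after $k$ steps, reached at time $t_k\le T$. With high probability, while the weights remain bounded,
\[
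\|\hat x(\cdot;\hat\rho_k)-\hat x(\cdot;\rho_{t_k})\|_{L^2(P)}+|\risk(\hat\rho_k)-\risk(\rho_{t_k})|
\lesssim e^{C(S(T)+\sum_ls_l^2)}\big(N^{-1/2}+\epsilon^{1/2}\big).
\]
The prefactor is never worse than $e^{CT}$. See Theorem~\ref{thm:main}.

\underline{Result 1b: The Monte Carlo rate for all time.} If $S(\infty)<\infty$, the output of the finite-width gradient flow stays within $O(N^{-1/2})$ of the MF output forever (Corollary~\ref{cor:unif}). In particular, training reaches risk $O(1/N)$, the order that \cite[Theorem 2]{DBEM} gives for the \emph{best} network of width $N$.

\underline{Result 2: The decay threshold.} If $\risk(\rho_t)\asymp t^{-2}$, the uniform error can exceed $N^{-\eta}$ for any prescribed $\eta>0$. If $\risk(\rho_t)\asymp t^{-3/2}$, it can exceed $c(\log N)^{-3}$ (Theorem~\ref{thm:threshold}).

\underline{Result 3: The exact horizon for centered initialization.} For independent centered weights the MF autoencoder does not move. The finite one leaves it at time $(2\lambda)^{-1}\log N$ (Theorem~\ref{thm:centered}).

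\section{Stacked Bottleneck AEs in the Mean Field Limit}\label{sec:model}

Fix dimensions $d_0=d,d_1,\dots,d_L$. A \emph{particle} $\theta=(p_\ell,q_\ell)_{\ell\le L}\in\R^D$ holds one neuron from each of $L$ blocks, with $p_\ell\in\R^{d_{\ell-1}}$ and $q_\ell\in\R^{d_\ell}$. Put $\varphi_\ell(z;\theta)=q_\ell\,\sigma(\ip{p_\ell}{z})$. A compactly supported probability measure $\mu$ on $\R^D$ defines the network
\[
\alpha_0=x,\qquad \alpha_\ell(x;\mu)=\int\varphi_\ell(\alpha_{\ell-1}(x;\mu);\theta)\,d\mu(\theta),\qquad \hat x(x;\mu)=\alpha_L(x;\mu).
\]
For a target $y$, its risk is $\risk(\mu)=\frac12\E_{x\sim P}|\hat x(x;\mu)-y(x)|^2$. A network of width $N$ corresponds to an empirical measure with $N$ atoms.

The BAE is the case $L=2$, $(d_0,d_1,d_2)=(d,b,d)$, $y(x)=x$. In the notation of \cite{DBEM}, $(p_1,q_1)=(w_1,w_2)$ and $(p_2,q_2)=(u_2,u_1)$. Larger $L$ gives deeper encoders and decoders, and $L=1$ is the two-layer network.

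Backpropagation is expressed by
\[
J_\ell(x;\mu)=\int D_z\varphi_\ell(\alpha_{\ell-1};\theta)\,d\mu(\theta),\qquad
\Gamma(\theta,x;\mu)=\sum_{\ell=1}^LJ_L\cdots J_{\ell+1}\,D_\theta\varphi_\ell(\alpha_{\ell-1};\theta).
\]
SGD starts from i.i.d.\ particles $\theta_1^0,\dots,\theta_N^0\sim\rho_0$ and uses fresh samples $x_k\sim P$:
\begin{equation}\label{eq:sgd}
\theta_i^{k+1}=\theta_i^k-s_kg_{k,i},\qquad
g_{k,i}=\Gamma(\theta_i^k,x_k;\hat\rho_k)^\top\big(\hat x(x_k;\hat\rho_k)-y(x_k)\big),\qquad
\hat\rho_k=\frac1N\sum_i\delta_{\theta_i^k}.
\end{equation}
Let $G(\theta;\mu)=\E_x[\Gamma(\theta,x;\mu)^\top(\hat x(x;\mu)-y(x))]$. The MF solution is $\rho_t=(X_t)_\#\rho_0$, where
\begin{equation}\label{eq:mf}
\dot X_t(\theta)=-G(X_t(\theta);\rho_t),\qquad X_0(\theta)=\theta .
\end{equation}
It satisfies $\partial_t\rho_t=\nabla\cdot(\rho_tG(\cdot;\rho_t))$. For the BAE with $\rho_0=\rho_{W,0}\otimes\rho_{U,0}$, its two marginals solve the coupled PDEs of \cite{DBEM} with unit learning rate. The \emph{finite-width gradient flow} $\rho^N_t$ is the solution of \eqref{eq:mf} started from $\hat\rho_0$.

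\section{Tracking the Mean Field Risk}\label{sec:risk}

Let $B_M$ be the closed Euclidean ball of radius $M$. We make two assumptions throughout.

\begin{assumption}\label{as:reg}
The activation $\sigma$ is $C^2$. For some $M_0\ge1$, $|x|,|y(x)|\le M_0$ almost surely and $\rho_0$ is supported in $B_{M_0}$.
\end{assumption}
\begin{assumption}\label{as:step}
The step sizes are deterministic, with $0\le s_k\le\epsilon\le1$. We write $t_k=\sum_{l<k}s_l$.
\end{assumption}

For activations such as $\tanh$, softplus and GELU, boundedness of the MF solution is automatic.

\begin{proposition}[Well-posedness]\label{prop:wp}
Equation \eqref{eq:mf} has a unique solution for as long as $X_t$ stays bounded on $\operatorname{supp}\rho_0$, and $\risk(\rho_t)$ is nonincreasing. If $\sigma'$ is bounded, the solution is global, and for $t\le T$ it is supported in a ball whose radius depends only on $M_0,L,\sigma$ and an upper bound for $S(T)$.
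\end{proposition}

\begin{theorem}[Dimension-Free Propagation of Chaos]\label{thm:main}
Fix $K\in\mathbb N$, put $T=t_K$, and let $M\ge M_0$ be such that $\rho_t$ is supported in $B_M$ for $t\le T$. Define
\[
\Lambda=1+S(T)+\sum_{k<K}s_k^2,\qquad \err(\delta)=(1+\delta)\big(N^{-1/2}+\epsilon^{1/2}\big),
\]
and let $k_*=\inf\{k:\max_i|\theta_i^k|>2M\}$. There is a constant $C$, depending only on $M,L,\sigma$, such that for every $\delta>0$ and every $1$-Lipschitz $f:\R^D\to\R$ the following hold with probability at least $1-6e^{-\delta^2}$.
\begin{enumerate}[label=(\roman*)]
\item For all $k\le K\wedge k_*$,
\[
\|\hat x(\cdot;\hat\rho_k)-\hat x(\cdot;\rho_{t_k})\|_{L^2(P)}+|\risk(\hat\rho_k)-\risk(\rho_{t_k})|\le e^{C\Lambda}\,\err(\delta).
\]
\item For all $k\le K\wedge k_*$ and $\ell\le L$,
\[
\Big|\int f\,d(\hat\rho_k-\rho_{t_k})\Big|+\|\alpha_\ell(\cdot;\hat\rho_k)-\alpha_\ell(\cdot;\rho_{t_k})\|_{L^2(P)}\le\sqrt{1+T}\,e^{C\Lambda}\,\err(\delta).
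\]
\item If $(1+T)e^{C\Lambda}\big(\err(\delta)+\sqrt{\epsilon\log N}\big)\le1$, then $k_*>K$.
\end{enumerate}
The same is true with mini-batch or population gradients in \eqref{eq:sgd}, and when some coordinates of $\theta$ are frozen in both \eqref{eq:sgd} and \eqref{eq:mf}.
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
Consider gradient flow. Let $h$ be the displacement from the coupled MF particles, $e$ the output error, $a=\sqrt{2\risk(\rho_t)}$, and $\omega\approx N^{-1/2}$. Up to integrable sampling terms,
\[
\tfrac d{dt}\|h\|^2\lesssim a\|h\|^2+\|h\|^4+\omega^2,\qquad
\tfrac d{dt}\|e\|^2\lesssim a\|e\|^2+(a^2-\dot a)\|h\|^2 .
\]
The first inequality gives $\|h\|^2\lesssim(1+t)\omega^2$ until $t\approx1/\omega$. Since $\int(1+t)(a^2-\dot a)\,dt$ is controlled by $\int a\,dt$, the second gives $\|e\|\lesssim\omega$ on that interval. Afterwards both residuals are $O(\omega)$. For SGD, an exponential supermartingale absorbs the noise into the dissipative terms. Appendix~\ref{app:main} contains the proof.
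\end{proof}

\begin{remark}[Comparison with \cite{DBEM}]
There, $s_k=\epsilon\xi(k\epsilon)$ for a bounded Lipschitz learning rate $\xi\ge0$, and all weights are assumed to stay in a fixed ball, so $k_*=\infty$. Their MF solution at time $k\epsilon\le T$ is ours at time $\int_0^{k\epsilon}\xi=t_k+O(T\epsilon)$, and MF particles have bounded speed. Hence all three errors in their Theorem 1 are at most
\[
e^{C(1+T)}(1+\delta)(N^{-1/2}+\epsilon^{1/2}),
\]
with $C$ independent of $d$ and $b$. Taking $\delta^2=2\log N$, a countable dense family of test functions and the Borel--Cantelli lemma gives their almost sure weak convergence whenever $\epsilon_N\log N\to0$. By (iii) and Proposition~\ref{prop:wp}, this needs no assumption on the trajectories if $\sigma'$ is bounded.
\end{remark}

\begin{remark}[Both terms of $\err$ are needed]
Take a BAE with $b=1$, $\sigma=\tanh$ and $P=\frac12(\delta_0+\delta_v)$, where $|v|=1$. Let $\rho_0$ be a nonstationary point mass and $s_k=\epsilon=1/K$. The sample $0$ produces no update. So SGD performs $B\sim\mathrm{Bin}(K,\frac12)$ Euler steps of length $2\epsilon$ for \eqref{eq:mf}, and $\risk(\hat\rho_K)=\risk(\rho_{2\epsilon B})+O(\epsilon)$ has Gaussian fluctuations of order $\epsilon^{1/2}$. If instead $w_1=v$, $w_2=u_2=1$ and $u_1=\pm v$ with a uniform sign, then $\risk(\hat\rho_0)$ has Gaussian fluctuations of order $N^{-1/2}$.
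\end{remark}

Since time enters (i) only through $\Lambda$, we can pass to an infinite horizon. Define
\[
\mathcal E_N=\sup_{t\ge0}\|\hat x(\cdot;\rho^N_t)-\hat x(\cdot;\rho_t)\|_{L^2(P)} .
\]

\begin{corollary}[Uniform-in-Time Monte Carlo Rate]\label{cor:unif}
Suppose that $\sigma'$ is bounded and $S(\infty)<\infty$. Let $B_M$, $M\ge M_0$, contain the support of every $\rho_t$, as provided by Proposition~\ref{prop:wp}. There is $C_*=C_*(M,L,\sigma,S(\infty))$ such that each of the following holds with probability at least $1-6e^{-\delta^2}$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal E_N\le C_*(1+\delta)N^{-1/2}$.
\item For SGD with $\sum_ks_k^2\le1$, the left side of Theorem~\ref{thm:main}(i) is at most $C_*\err(\delta)$ for all finite $k\le k_*$.
\end{enumerate}
\end{corollary}

The condition $S(\infty)<\infty$ does occur for autoencoders. If $P$ is supported on linearly independent vectors, it holds as soon as $2\risk(\rho_t)$ drops below the smallest nonzero eigenvalue of $\E[xx^\top]$ (Appendix~\ref{app:cor}). The next theorem shows that it cannot be relaxed to $\risk(\rho_t)=O(t^{-2})$. For two-layer networks with both layers trained, this gives a counterexample of the kind asked for in \cite{GB}.

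\begin{theorem}[The Threshold $t^{-2}$ Is Exact]\label{thm:threshold}
There are examples with $L=1$, smooth compactly supported $\sigma$, and finitely supported $P$ and $\rho_0$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For any prescribed $\eta>0$: $\risk(\rho_t)\asymp(1+t)^{-2}$ and $\mathbb P(\mathcal E_N\ge N^{-\eta})\to1$.
\item $\risk(\rho_t)\asymp(1+t)^{-3/2}$ and $\mathbb P(\mathcal E_N\ge c(\log N)^{-3})\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
One group of neurons reduces the risk slowly. A second rests at a saddle whose instability is proportional to the residual. A third cancels exactly in the MF limit, but at finite width it pushes the second group off the saddle. The push is amplified by $e^{cS(t)}$. See Appendix~\ref{app:threshold}.
\end{proof}

Finally we return to the BAE, where the exponential factor appears for a standard type of initialization.

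\begin{assumption}\label{as:centered}
The model is the BAE, with $\sigma\in C^3$, $\sigma(0)=0$ and $\sigma'(0)\ne0$. Under $\rho_0$ the vectors $u_1,u_2,w_1,w_2$ are independent, and $u_1,u_2,w_2$ are centered with covariances $\varsigma_1^2I,\varsigma_2^2I,\varsigma_3^2I$, where all $\varsigma_j>0$. With $\psi(w_1)=\E_x[x\,\sigma(\ip{w_1}{x})]$, the matrix $Q=\E_{w_1}[\psi\psi^\top+\varsigma_3^2(D\psi)^2]$ is nonzero.
\end{assumption}

For $\sigma=\tanh$, the condition $Q\neq0$ only excludes $P=\delta_0$.

\begin{theorem}[Exact Horizon for Centered Initialization]\label{thm:centered}
Under Assumption~\ref{as:centered}, $\rho_t=\rho_0$ for all $t$. Put $\kappa=\sigma'(0)^2(\varsigma_1^2+\varsigma_2^2)$ and $\lambda=\sqrt{\kappa\|Q\|_\op}$. Run SGD with constant steps $\epsilon_N>0$, where $\epsilon_N\log N\to0$. Then, for deterministic $T_N\ge0$,
\[
\max_{k:\,t_k\le T_N}|\risk(\hat\rho_k)-\risk(\rho_{t_k})|\to0\ \text{ in probability}
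\quad\Longleftrightarrow\quad \frac{\log N}{2\lambda}-T_N\to\infty .
\]
\end{theorem}

Here $\Lambda\asymp1+T$. Taking $\epsilon_N=1/N$ shows that $e^{C\Lambda}$ in Theorem~\ref{thm:main} cannot be replaced by $e^{o(\Lambda)}$.

\begin{proof}[\textbf{Proof sketch}]
In the limit, the latent code and the decoder Jacobian both vanish, so neither block receives a gradient. At finite width they have size $N^{-1/2}$ and amplify each other through the linear system $\dot A=\kappa B$, $\dot B=QA$. Logarithmic escape from a saddle is classical \cite{Kif} and familiar from linear networks with small initialization \cite{JGSHG}. Here the weights have order one, and the small parameter comes from sampling. See Appendix~\ref{app:centered}.
\end{proof}

\section{Discussion and Future Work}

The accuracy of the MF description is controlled by the accumulated residual $S(T)$. When it stays bounded, sampling errors are amplified by at most a constant. When it grows, they can be amplified exponentially in $S(T)$.

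Several points remain open. For SGD, unlike gradient flow, we prove boundedness of the weights only on the horizon of Theorem~\ref{thm:main}(iii). Beyond it our bound holds up to $k_*$. The examples of Theorem~\ref{thm:threshold} are two-layer networks, and we do not have an autoencoder version. Theorem~\ref{thm:centered} also shows that, for centered initialization, the risk decreases only after the MF approximation has failed. A description of that phase would be a natural next step.

\begin{thebibliography}{JGSHG21}
\small
\bibitem[CB18]{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem[Chi25]{Chi} L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.
\bibitem[CRBV20]{CRBV} Z. Chen, G. Rotskoff, J. Bruna, E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. arXiv:2008.09623.
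\bibitem[DBEM26]{DBEM} S. Das, R. Bilas, P. Esser, S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.
\bibitem[Fre75]{Fre} D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.
\bibitem[GB26]{GB} M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem[GNS26]{GNS} A. Guillin, B. Nectoux, P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842.
\bibitem[GWB25]{GWB} M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
\bibitem[JGSHG21]{JGSHG} A. Jacot, F. Ged, B. \c{S}im\c{s}ek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
\bibitem[Kif81]{Kif} Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. Israel J. Math. 40, 1981.
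\bibitem[LT91]{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[McD89]{McD} C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
\bibitem[MMM19]{MMM} S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.
\bibitem[MMN18]{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.
\bibitem[NP20]{NP} P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
\bibitem[Pin94]{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
\bibitem[Szn91]{Szn} A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Math. 1464, 1991.
\end{thebibliography}

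\appendix

\section{Notation}

We write $|\cdot|$ for Euclidean and Frobenius norms. Functions of $x$ carry the $L^2(P)$ norm $\|\cdot\|$. Configurations of $N$ particles lie in $\mathcal H=(\R^D)^N$, with norm $\|h\|^2=\frac1N\sum_i|h_i|^2$. We put $a(t)=\sqrt{2\risk(\rho_t)}$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $M,L,\sigma$, and $O(u)$ is a quantity of norm at most $Cu$. Since $\Lambda\ge1$, powers of $C\Lambda$ are absorbed into $e^{C\Lambda}$. The symbol $\E_k$ denotes expectation given the initialization and $x_0,\dots,x_{k-1}$.

\section{Preliminaries}

We use three standard facts.
\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If $Z$ is a function of $N$ independent variables and changing one of them changes $Z$ by at most $u$, then $\mathbb P(Z>\E Z+u\delta\sqrt N)\le e^{-\delta^2}$.
\item \emph{Pinelis' inequality} \cite[Theorem 3.5]{Pin}. A Hilbert-valued martingale with $\mathcal M_0=0$ and increments bounded by constants $u_k$ satisfies $\mathbb P(\max_n\|\mathcal M_n\|\ge r)\le2\exp(-r^2/(2\sum_ku_k^2))$.
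\item \emph{Gronwall's inequality}. If $A,c_k\ge0$ and $u_n\le A+\sum_{k<n}c_ku_k$ for $n\le n_1$, then $u_n\le A\exp(\sum_{k<n}c_k)$ for $n\le n_1$.
\end{itemize}
We also need a well-known form of Freedman's inequality \cite{Fre}.

\begin{lemma}\label{lem:freedman}
Let $\xi_k$ be determined by the history up to and including $x_k$, with $|\xi_k|\le1/\gamma$. With probability at least $1-e^{-\delta^2}$, for all $n$,
\[
\sum_{k<n}\xi_k\le\sum_{k<n}\big(\E_k\xi_k+\gamma\E_k\xi_k^2\big)+\delta^2/\gamma .
\]
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_{k<n}(\gamma\xi_k-\gamma\E_k\xi_k-\gamma^2\E_k\xi_k^2)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it exceeds $e^{\delta^2}$ with probability at most $e^{-\delta^2}$.
\end{proof}

\section{Technical Lemmas}

Collect the forward and backward quantities in
\[
\Phi(\theta,x;\mu)=\big(\varphi_\ell,D_z\varphi_\ell\big)\big(\alpha_{\ell-1}(x;\mu);\theta\big)_{\ell\le L},\qquad
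m(x;\mu)=\int\Phi(\theta,x;\mu)\,d\mu(\theta)=(\alpha_\ell,J_\ell)_{\ell\le L}.
\]

\begin{lemma}[Regularity]\label{lem:reg}
Let $\theta,\theta'$ and the supports of $\mu,\mu'$ lie in $B_{M'}$, and let $|x|\le M_0$. The following hold with $C=C(M',M_0,L,\sigma)$.
\begin{enumerate}[label=(\alph*)]
\item $|\Phi|+\|\Gamma\|_\op\le C$. Replacing $(\theta,\mu)$ by $(\theta',\mu')$ changes $\Phi$ and $\Gamma$, in these norms, by at most $C(|\theta-\theta'|+|m(x;\mu)-m(x;\mu')|)$.
\item $|m(x;\mu)-m(x;\mu')|\le C\big|\int\Phi(\theta,x;\mu')\,d(\mu-\mu')(\theta)\big|\le CW_1(\mu,\mu')$.
\item If $\mu_t$ is the law of a bounded random particle $\Theta_t$ that is $C^1$ in $t$ in the supremum norm, then $\frac d{dt}\hat x(x;\mu_t)=\E[\Gamma(\Theta_t,x;\mu_t)\dot\Theta_t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $|\alpha_\ell|\le C$. We have $D_z\varphi_\ell=\sigma'q_\ell p_\ell^\top$, with $|q_\ell p_\ell^\top|=|q_\ell||p_\ell|$, and $D_\theta\varphi_\ell\,\dot\theta=\sigma\dot q_\ell+\sigma'\ip{\dot p_\ell}{z}q_\ell$. Since $\sigma$ and $\sigma'$ are bounded and Lipschitz on bounded intervals, (a) follows with no dependence on the dimensions.

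The $\ell$-th component of $m(x;\mu)-m(x;\mu')$ equals
\[
\int[\Phi_\ell(\theta,x;\mu)-\Phi_\ell(\theta,x;\mu')]\,d\mu+\int\Phi_\ell(\theta,x;\mu')\,d(\mu-\mu').
\]
The first term is $O(|\alpha_{\ell-1}(x;\mu)-\alpha_{\ell-1}(x;\mu')|)$ and vanishes for $\ell=1$. Induction on $\ell$ gives (b). For (c), iterate $\dot\alpha_\ell=\E[D_\theta\varphi_\ell\,\dot\Theta_t]+J_\ell\dot\alpha_{\ell-1}$.
\end{proof}

In particular, on bounded sets $G$ is Lipschitz in $\theta$ and in $\mu$ for $W_1$, and $|G(\theta;\rho_t)|\le Ca(t)$.

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
By Lemma~\ref{lem:reg}, \eqref{eq:mf} is an ODE in $C(\operatorname{supp}\rho_0;\R^D)$ whose vector field is Lipschitz on bounded sets. This gives existence and uniqueness. Part (c) gives $\frac d{dt}\risk(\rho_t)=-\|\dot X_t\|_{L^2(\rho_0)}^2$. Hence $\|\dot X_t\|^2_{L^2(\rho_0)}=-a\dot a$ while $a>0$, and by Cauchy--Schwarz,
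\[
\int_0^t\|\dot X_u\|_{L^2(\rho_0)}\,du\le\Big(a(0)\int_0^ta\Big)^{1/2}.
\]
So the second moment of $\rho_t$ is bounded in terms of $S(t)$.

If $\sigma'$ is bounded, then $|\sigma(z)|\le C(1+|z|)$. By induction, all $|\alpha_\ell|$ and $|J_\ell|$ are bounded in terms of that second moment. Thus $|\dot X_t|\le C'a(t)(1+|X_t|)$, where $C'$ depends only on $M_0,L,\sigma$ and a bound for $S(t)$. Gronwall's inequality bounds the support. Since $S(t)\le t\sqrt{\risk(\rho_0)}$, there is no blow-up.
\end{proof}

Now work in the setting of Theorem~\ref{thm:main}. The ideal particles $\bar\theta_i(t)=X_t(\theta_i^0)$ are i.i.d.\ with law $\rho_t$. Let $\bar\rho_t$ be their empirical measure, and put $\eta(t)=\hat x(\cdot;\bar\rho_t)-\hat x(\cdot;\rho_t)$.

\begin{lemma}[Sampling error]\label{lem:sampling}
There is a constant $C_1\ge1$ such that, with $\omega=C_1\Lambda^2\err(\delta)$ and probability at least $1-e^{-\delta^2}$,
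\[
\sup_{t\le T}\|m(\cdot;\bar\rho_t)-m(\cdot;\rho_t)\|\le\omega,\qquad
\sup_{t\le T}\Big|\int f\,d(\bar\rho_t-\rho_t)\Big|\le\omega,\qquad
\int_0^T\|\dot\eta(t)\|\,dt\le\omega .
\]
\end{lemma}
\begin{proof}
Append $f-f(0)$ to $\Phi$ as one more coordinate, and define
\begin{gather*}
Y_t=\int\Phi(\theta,\cdot;\rho_t)\,d(\bar\rho_t-\rho_t),\qquad
\tilde Y_t=\int\Gamma(\theta,\cdot;\rho_t)G(\theta;\rho_t)\,d(\bar\rho_t-\rho_t),\\
Z=\|Y_0\|+\int_0^T(\|\dot Y_t\|+\|\tilde Y_t\|)\,dt .
\end{gather*}
MF particles have speed at most $Ca(t)$. By Lemma~\ref{lem:reg}, for almost every $t$, both $\dot Y_t$ and $\tilde Y_t$ are therefore averages of $N$ i.i.d.\ centered elements of $L^2(P)$ of norm at most $Ca(t)$. The same holds for $Y_0$, with bound $C$. Thus $\E Z\le C\Lambda/\sqrt N$, and changing one particle changes $Z$ by at most $C\Lambda/N$. By bounded differences, $Z\le C\Lambda(1+\delta)/\sqrt N$ with the stated probability.

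Since $\sup_t\|Y_t\|\le Z$, the first two claims follow from Lemma~\ref{lem:reg}(b). By Lemma~\ref{lem:reg}(c),
\[
\dot\eta(t)=-\tilde Y_t-\int[\Gamma(\theta,\cdot;\bar\rho_t)-\Gamma(\theta,\cdot;\rho_t)]G(\theta;\rho_t)\,d\bar\rho_t .
\]
So $\|\dot\eta(t)\|\le\|\tilde Y_t\|+Ca(t)Z$, and the integral is at most $C\Lambda Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $K_*=K\wedge k_*$. One step from $B_{2M}$ moves a particle by at most $C$. So up to and including step $K_*$, all particles lie in $B_{M'}$ with $M'=2M+C$, and Lemma~\ref{lem:reg} applies.

If $\omega>1$ and the constant in the theorem is large enough, then (i) and (ii) are trivial and the hypothesis of (iii) fails. So assume $\omega\le1$. Then
\[
\epsilon(1+\delta^2)\le\omega^2\le\omega .
\]
We condition on an initialization for which Lemma~\ref{lem:sampling} holds.

Let $F(\boldsymbol\theta)\in L^2(P)$ be the output of the configuration $\boldsymbol\theta\in\mathcal H$, and let $\mu$ be its empirical measure. Then
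\[
DF(\boldsymbol\theta)h=\frac1N\sum_i\Gamma(\theta_i,\cdot;\mu)h_i,\qquad (DF(\boldsymbol\theta)^*r)_i=\E_x[\Gamma(\theta_i,x;\mu)^\top r(x)].
\]
By Lemma~\ref{lem:reg} and Cauchy--Schwarz, $DF$ is bounded and Lipschitz in operator norm on the convex set $B_{M'}^N\subset\mathcal H$. Hence
\begin{equation}\label{eq:taylor}
F(\boldsymbol\theta')=F(\boldsymbol\theta)+DF(\boldsymbol\theta)(\boldsymbol\theta'-\boldsymbol\theta)+O(\|\boldsymbol\theta'-\boldsymbol\theta\|^2).
\end{equation}
Let $\boldsymbol\theta^k=(\theta_i^k)_i$ and $\bar{\boldsymbol\theta}^k=(\bar\theta_i(t_k))_i$, and define
\begin{align*}
h_k&=\boldsymbol\theta^k-\bar{\boldsymbol\theta}^k,& D_k&=DF(\boldsymbol\theta^k),& \bar D_k&=DF(\bar{\boldsymbol\theta}^k),\\
\hat r_k&=F(\boldsymbol\theta^k)-y,& r_k&=\hat x(\cdot;\rho_{t_k})-y,& e_k&=\hat r_k-r_k,\\
a_k&=a(t_k)=\|r_k\|,& v_k&=(G(\bar\theta_i(t_k);\rho_{t_k}))_i,& \nu_k&=\|\eta(t_{k+1})-\eta(t_k)\|.
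\end{align*}
We have $h_0=0$, $\|e_0\|\le\omega$ and $\sum_k\nu_k\le\omega$. For $k\le K_*$, the quantities $a_k,\|e_k\|,\|h_k\|$ are at most $C$, which we use freely.

Because $a$ is nonincreasing,
\begin{equation}\label{eq:sums}
\sum_{k<K}s_ka_k\le C\Lambda,\qquad(1+t_k)a_k\le C\Lambda,\qquad\sum_{k<K}(1+t_k)(a_k-a_{k+1})\le C\Lambda .
\end{equation}
The first bound follows from $s_ka_k\le\int_{t_k}^{t_{k+1}}a+\epsilon(a_k-a_{k+1})$, and the second from $t_ka_k\le\int_0^{t_k}a$. The third follows from the first by summation by parts.

\begin{lemma}[One step]\label{lem:step}
For $k<K_*$ and $s=s_k$:
\begin{enumerate}[label=(\alph*)]
\item $\E_kg_k=D_k^*\hat r_k$, $\max_i|g_{k,i}|\le C$, and $\E_k\|g_k\|^2\le C\|\hat r_k\|^2\le C(\|e_k\|^2+a_k^2)$.
\item $|v_{k,i}|\le Ca_k$ and $\bar\theta_i(t_{k+1})-\bar\theta_i(t_k)=-sv_{k,i}+O(s^2a_k)$.
\item $\E_kg_k-v_k=D_k^*e_k+\beta_k$, where $|\beta_{k,i}|\le Ca_k(|h_{k,i}|+\|h_k\|+\omega)$.
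\item $\|r_{k+1}-r_k\|\le Csa_k$ and $r_{k+1}-r_k=-s\bar D_kv_k+O(s^2a_k+\nu_k)$.
\item $s\|v_k\|^2\le a_k\pi_k$, where $\pi_k:=a_k-a_{k+1}+C(\nu_k+sa_k\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $|g_{k,i}|\le C|\hat r_k(x_k)|$. Part (b) and the first claim of (d) hold because MF particles move by at most $Csa_k$ during the step, while $G$ and $\hat x$ are Lipschitz.

In (c), $\beta_k=D_k^*r_k-v_k$, that is,
\[
\beta_{k,i}=\E_x\big[(\Gamma(\theta_i^k,x;\hat\rho_k)-\Gamma(\bar\theta_i(t_k),x;\rho_{t_k}))^\top r_k(x)\big].
\]
Now use Lemma~\ref{lem:reg}(a), Cauchy--Schwarz, and $\|m(\cdot;\hat\rho_k)-m(\cdot;\rho_{t_k})\|\le C\|h_k\|+\omega$. The same argument gives $\|\bar D_k^*r_k-v_k\|\le Ca_k\omega$.

The second claim of (d) follows from $r_k=F(\bar{\boldsymbol\theta}^k)-\eta(t_k)-y$, part (b) and \eqref{eq:taylor}. For (e), using (d) and $s\le\omega$,
\[
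s\|v_k\|^2=s\ip{\bar D_kv_k}{r_k}+O(sa_k^2\omega)=\ip{r_k-r_{k+1}}{r_k}+O\big(a_k(\nu_k+sa_k\omega)\big).
\]
Finally, $\ip{r_k-r_{k+1}}{r_k}=\frac12(a_k^2-a_{k+1}^2+\|r_k-r_{k+1}\|^2)\le a_k(a_k-a_{k+1})+Cs^2a_k^2$.
\end{proof}

Below we use only property (a) of $g_k$, and mini-batch and population gradients share it. Freezing coordinates amounts to deleting the corresponding columns of $\Gamma$, which affects no estimate. This accounts for the last sentence of the theorem.

We apply Lemma~\ref{lem:freedman} three times, to increments $\xi_k$ of size at most $C\epsilon$ that are set to zero for $k\ge K_*$. Each time $\gamma=c/\epsilon$ with $c$ small, so $\delta^2/\gamma\le C\omega^2$.

\subsection{The particles at early times}

Let $\Delta=h_{k+1}-h_k$ and $\xi_k=\|h_{k+1}\|^2-\|h_k\|^2=2\ip{h_k}{\Delta}+\|\Delta\|^2$. By Lemma~\ref{lem:step},
\[
\|\Delta\|\le Cs(\|g_k\|+a_k)\le Cs,\qquad \E_k\Delta=-s(D_k^*e_k+\beta_k)+O(s^2a_k).
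\]
Since $e_k=F(\boldsymbol\theta^k)-F(\bar{\boldsymbol\theta}^k)+\eta(t_k)$, \eqref{eq:taylor} gives $\|D_kh_k-e_k\|\le C\|h_k\|^2+\omega$. Therefore
\[
-2\ip{h_k}{D_k^*e_k}\le-\|e_k\|^2+\|D_kh_k-e_k\|^2\le-\|e_k\|^2+C(\|h_k\|^4+\omega^2).
\]
With $s\le\omega^2$ and $a_k\|h_k\|\omega\le a_k\|h_k\|^2+C\omega^2$, we obtain
\begin{align*}
\E_k\xi_k&\le-s\|e_k\|^2+Cs\big(a_k\|h_k\|^2+\|h_k\|^4+\omega^2\big),\\
\E_k\xi_k^2&\le Cs^2\|h_k\|^2(\|e_k\|^2+a_k^2)+Cs^4\le C\epsilon s\big(\|e_k\|^2+a_k\|h_k\|^2+\omega^2\big).
\end{align*}
For small $c$, the coefficient of $\|e_k\|^2$ in $\E_k\xi_k+\gamma\E_k\xi_k^2$ is nonpositive. So outside an event of probability $e^{-\delta^2}$,
\[
\|h_n\|^2\le C(1+t_n)\omega^2+C\sum_{k<n}s_k\big(a_k\|h_k\|^2+\|h_k\|^4\big)\qquad(n\le K_*).
\]
If $\|h_k\|^2\le\omega$ for all $k<n$, the quartic terms sum to at most $Ct_n\omega^2$. Gronwall's inequality and \eqref{eq:sums} then give $\|h_n\|^2\le A(1+t_n)\omega^2$ for a fixed number $A=e^{C\Lambda}$.

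Let $n_0$ be the first $n\le K$ with $A(1+t_n)\omega>1$, or $n_0=K$ if there is none. It is deterministic. Induction on $n$ gives
\begin{equation}\label{eq:h}
\|h_n\|^2\le A(1+t_n)\omega^2\quad(n\le n_0\wedge K_*),\qquad\|h_n\|^2\le\omega\quad(n<n_0\wedge K_*).
\end{equation}

\subsection{The output at early times}

Now let $\Delta=e_{k+1}-e_k$ and $\xi_k=2\ip{e_k}{\Delta}+\|\Delta\|^2$. By \eqref{eq:taylor},
\begin{equation}\label{eq:de}
\Delta=-sD_kg_k-(r_{k+1}-r_k)+O(s^2\|g_k\|^2).
\end{equation}
Lemma~\ref{lem:step} gives $\|\Delta\|\le Cs(\|g_k\|+a_k)$ and
\[
\E_k\Delta=-sD_k(D_k^*e_k+\beta_k)-s(D_k-\bar D_k)v_k+O\big(\nu_k+s^2(\|e_k\|^2+a_k)\big).
\]
Since $\|D_k-\bar D_k\|_\op\le C\|h_k\|$,
\[
\E_k\xi_k\le-s\|D_k^*e_k\|^2+s\|\beta_k\|^2+Cs\|e_k\|\|h_k\|\|v_k\|+C\nu_k\|e_k\|+Cs^2(\|e_k\|^2+a_k).
\]
Lemma~\ref{lem:step}(e) controls the third term:
\[
s\|e_k\|\|h_k\|\|v_k\|\le\sqrt{sa_k}\,\|e_k\|\cdot\sqrt{\pi_k}\,\|h_k\|\le sa_k\|e_k\|^2+\pi_k\|h_k\|^2 .
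\]
For the fourth, $\nu_k\|e_k\|\le(\nu_k/\omega)\|e_k\|^2+\omega\nu_k$.

From \eqref{eq:de} we also get $|\xi_k|\le Cs(\|D_k^*e_k\|+a_k\|e_k\|)+Cs^2(\|g_k\|^2+a_k^2)$, so
\[
\E_k\xi_k^2\le C\epsilon\big[s\|D_k^*e_k\|^2+sa_k\|e_k\|^2+s^2(\|e_k\|^2+a_k)\big].
\]
For small $c$, the coefficient of $\|D_k^*e_k\|^2$ in $\E_k\xi_k+\gamma\E_k\xi_k^2$ is nonpositive. Outside another event of probability $e^{-\delta^2}$, for all $n\le K_*$,
\[
\|e_n\|^2\le C\omega^2+C\sum_{k<n}\Big(s_ka_k+s_k^2+\frac{\nu_k}\omega\Big)\|e_k\|^2
+C\sum_{k<n}\Big[(s_ka_k^2+\pi_k)\|h_k\|^2+\omega\nu_k+s_ka_k\omega^2\Big].
\]
The coefficients in the first sum add up to at most $C\Lambda$. For $n\le n_0\wedge K_*$, \eqref{eq:sums} and the two bounds in \eqref{eq:h} give
\begin{align*}
\sum_{k<n}(s_ka_k^2+a_k-a_{k+1})\|h_k\|^2&\le A\omega^2\sum_{k<n}(1+t_k)(s_ka_k^2+a_k-a_{k+1})\le CA\Lambda^2\omega^2,\\
\sum_{k<n}(\nu_k+s_ka_k\omega)(\|h_k\|^2+\omega)&\le C\Lambda\omega^2 .
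\end{align*}
These cover the whole second sum. Gronwall's inequality yields
\begin{equation}\label{eq:e}
\|e_n\|\le e^{C\Lambda}\omega\qquad(n\le n_0\wedge K_*).
\end{equation}

\subsection{Late times}

Suppose $n_0<K_*$. Then $1+t_{n_0}>1/(A\omega)$, so \eqref{eq:sums} and \eqref{eq:e} give $a_{n_0}+\|\hat r_{n_0}\|\le e^{C\Lambda}\omega$.

Set $\xi_k=0$ for $k<n_0$, and for $n_0\le k<K_*$ let
\[
\xi_k=\|\hat r_{k+1}\|^2-\|\hat r_k\|^2=-2s\ip{D_k^*\hat r_k}{g_k}+O(s^2\|g_k\|^2).
\]
By Lemma~\ref{lem:step}(a),
\[
\E_k\xi_k\le-2s\|D_k^*\hat r_k\|^2+Cs^2\|\hat r_k\|^2,\qquad
\E_k\xi_k^2\le C\epsilon\big(s\|D_k^*\hat r_k\|^2+s^2\|\hat r_k\|^2\big).
\]
Outside a third event of probability $e^{-\delta^2}$, Lemma~\ref{lem:freedman} and Gronwall's inequality give
\begin{equation}\label{eq:late}
\|\hat r_n\|^2+\sum_{k=n_0}^{n-1}s_k\|D_k^*\hat r_k\|^2\le e^{C\Lambda}\omega^2\qquad(n_0\le n\le K_*).
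\end{equation}
Since $\|e_n\|\le\|\hat r_n\|+a_{n_0}$, the bound \eqref{eq:e} extends to all $n\le K_*$. The two risks differ by at most $C\|e_n\|$, so (i) follows.

For (ii), let $\zeta_k=g_k-\E_kg_k$. We have $\sum_ks_k^2\le\epsilon T$. By Pinelis' inequality, outside a fourth event of probability $e^{-\delta^2}$,
\[
\max_{n\le K_*}\Big\|\sum_{k<n}s_k\zeta_k\Big\|\le C\sqrt T\,\omega .
\]
For $n_0<n\le K_*$, this bound, \eqref{eq:late} and Cauchy--Schwarz give $\|\boldsymbol\theta^n-\boldsymbol\theta^{n_0}\|\le\sqrt Te^{C\Lambda}\omega$. By Lemma~\ref{lem:step}(b),(e) and $\sum_{k\ge n_0}\pi_k\le a_{n_0}+C\Lambda\omega$,
\[
\|\bar{\boldsymbol\theta}^n-\bar{\boldsymbol\theta}^{n_0}\|\le\Big(Ta_{n_0}\sum_{k\ge n_0}\pi_k\Big)^{1/2}+C\Lambda\epsilon\le\sqrt{1+T}\,e^{C\Lambda}\omega .
\]
Together with \eqref{eq:h}, we get $W_1(\hat\rho_n,\bar\rho_{t_n})\le\|h_n\|\le\sqrt{1+T}e^{C\Lambda}\omega$ for all $n\le K_*$. Now (ii) follows from Lemmas~\ref{lem:reg}(b) and~\ref{lem:sampling}.

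\subsection{Boundedness of the weights}

Apply Pinelis' inequality to each particle and take a union bound. Outside a fifth event of probability $e^{-\delta^2}$,
\[
\max_i\max_{n\le K_*}\Big|\sum_{k<n}s_k\zeta_{k,i}\Big|\le C\sqrt{\epsilon T(\delta^2+\log2N)} .
\]
Let $H_n=\max_i|h_{n,i}|$. Since $|(D_k^*e_k)_i|\le C\|e_k\|\le e^{C\Lambda}\omega$, summing Lemma~\ref{lem:step}(b),(c) gives
\[
H_n\le(1+T)e^{C\Lambda}\omega+C\sqrt{\epsilon T(\delta^2+\log2N)}+C\sum_{k<n}s_ka_kH_k\qquad(n\le K_*).
\]
By Gronwall's inequality, $H_{K_*}\le(1+T)e^{C\Lambda}(\err(\delta)+\sqrt{\epsilon\log N})$. Under the hypothesis of (iii) this is at most $1\le M$. So all particles lie in $B_{2M}$ at step $K_*$, which forces $k_*>K$.

Counting Lemma~\ref{lem:sampling}, we have excluded six events, each of probability at most $e^{-\delta^2}$. \qed

\section{Proof of Corollary~\ref{cor:unif}}\label{app:cor}

Put $\Lambda_*=2+S(\infty)$. In (b), $\Lambda\le\Lambda_*$ for every $K$. The events that the bound $e^{C\Lambda_*}\err(\delta)$ holds for all $k\le K\wedge k_*$ decrease in $K$, so (b) follows by letting $K\to\infty$.

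For (a), let $u=e^{C\Lambda_*}(1+\delta)N^{-1/2}$. Both risks are nonincreasing by Proposition~\ref{prop:wp}, so $\mathcal E_N\le C$ and we may assume $u<\frac12$. Define $T$ by $1+T=1/(2u)$. Apply Theorem~\ref{thm:main} with population gradients and $s_k=\epsilon=T/K$. For large $K$ we have $\Lambda\le\Lambda_*$, and the hypothesis of (iii) holds.

By the reverse Fatou lemma, with probability at least $1-6e^{-\delta^2}$ the conclusions hold for infinitely many $K$. As $K\to\infty$, the Euler scheme converges to the finite-width gradient flow. So the output error is at most $u$ on $[0,T]$. For $t\ge T$, monotonicity of both risks bounds it by
\[
\sqrt{2\risk(\rho_T^N)}+a(T)\le u+2a(T)\le u+\frac{C\Lambda_*}{1+T}\le C\Lambda_*u . \qquad\qed
\]

\paragraph{Autoencoders with $S(\infty)<\infty$.} Let $y(x)=x$, let $\sigma'$ be bounded, and let $P$ be supported on linearly independent vectors. Let $\varkappa^2$ be the smallest nonzero eigenvalue of $\E[xx^\top]$, so that $|\E[xg]|\ge\varkappa\|g\|$ for scalar $g\in L^2(P)$. Suppose $c_0=\varkappa-a(t_0)>0$ at some time $t_0$, and put $U=\int|q_L|^2d\rho_t$. For $t\ge t_0$,
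\[
c_0^2\|g\|^2\le|\E[\hat xg]|^2\le U\int\E_x\big[\sigma(\ip{p_L}{\alpha_{L-1}})g\big]^2\,d\rho_t .
\]
Take for $g$ the coordinates of $\hat x-x$ and sum. This gives $c_0^2a^2\le U\int|\dot q_L|^2d\rho_t\le-Ua\dot a$. Also $\dot U=-2\E\ip{\hat x-x}{\hat x}\le C'a$, where $C'=2(M_0+a(0))$. Hence $\dot U/U\le-C'\dot a/c_0^2$. So $U$ is bounded, and $a$ decays exponentially.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Notation in this section and the next is local. Fix $j\in\{1,2\}$ and $\lambda\ge9$. Choose a smooth compactly supported $\sigma$ with
\[
\sigma(z)=z^j\text{ on }[-1,1],\qquad\sigma=0\text{ near }2,\qquad\sigma=1\text{ near }3,\qquad\sigma(z)=\lambda(5-z)\text{ on }[4,6].
\]
Let $L=1$, $d_0=2$, $d_1=1$, $y=0$, and let $P$ be uniform on the two coordinate vectors. A particle is a triple $(p_1,p_2,q)$ of scalars. The two outputs are $f_i=\int q\,\sigma(p_i)\,d\mu$, and the flow is
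\[
\dot p_i=-\tfrac12f_i\,q\,\sigma'(p_i),\qquad\dot q=-\tfrac12\big(f_1\sigma(p_1)+f_2\sigma(p_2)\big).
\]
Let $\rho_0$ be uniform on the four points
\[
\mathsf A=(1,2,j^{-1/2}),\qquad\mathsf B=(5,3,0),\qquad\mathsf C_\pm=(2,3,\pm1).
\]
At finite or infinite width, input weights equal to $2$ or $3$ never move. While $f_1\ge0$, particles of type $\mathsf A$ satisfy $q=p_1/\sqrt j$ and $0<p_1\le1$.

\paragraph{The MF flow.} Types $\mathsf B$ and $\mathsf C_\pm$ are at rest, and $f_2=0$. For type $\mathsf A$ we get $f_1=p_1^{j+1}/(4\sqrt j)$ and $\dot p_1=-p_1^{2j+1}/8$. Hence
\[
f_1(t)=\frac1{4\sqrt j}\Big(1+\frac{jt}4\Big)^{-\frac{j+1}{2j}},\qquad\risk(\rho_t)=\tfrac14f_1(t)^2\asymp(1+t)^{-1-1/j}.
\]

\paragraph{The finite flow.} Denote its outputs by $\hat f_1,\hat f_2$. Let $m_A,m_B,m_C$ be the fractions of particles of each type, with $\mathsf C_\pm$ counted together, and let $m=m_B+m_C$. Write $(5+z,3,q)$ for the common position of the $\mathsf B$ particles, and $-g$ for the mean output weight of the $\mathsf C$ particles. With probability tending to one,
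\[
m_A\le2m_B,\qquad m_C\ge m_B,\qquad m\ge\tfrac12,\qquad N^{-1}\le|g(0)|\le\tfrac12 .
\]
We work on this event. Define $T$ by $\frac\lambda{40}\int_1^Tf_1=\log(3N)$, and suppose for contradiction that $\hat f_1\ge f_1/2$ on $[0,T]$. While $|z|\le1$, we have $\hat f_1\le m_A-m_B\lambda qz$ and $\hat f_2=m_Bq-m_Cg$, and
\[
\dot z=\tfrac\lambda2\hat f_1q,\qquad\dot q=\tfrac\lambda2\hat f_1z-\tfrac12\hat f_2,\qquad\dot g=\tfrac12\hat f_2 .
\]
These relations are invariant under a sign change of $(z,q,g)$, so assume $g(0)>0$. Given $\hat f_1$, the system is linear with nonnegative off-diagonal coefficients. Hence $z,q,g\ge0$.

Put $W=q+g$. Then $\dot W=\frac\lambda2\hat f_1z\ge0$ and $\frac d{dt}(W^2-z^2)=\lambda\hat f_1zg\ge0$, so $W\ge\max(z,g(0))$. Moreover $\hat f_2=mq-m_CW$ and $\frac d{dt}\hat f_2=m_B\dot W-\frac m2\hat f_2$. It follows that $\hat f_2\ge-m_Cg(0)e^{-mt/2}$, and so
\begin{equation}\label{eq:q}
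q\ge\tfrac12\big(W-g(0)e^{-t/4}\big).
\end{equation}
If $z$ reached $1$ by time $T$, then $W\ge1$ and $q\ge\frac14$ at that moment. This would give $\hat f_1\le m_B(2-\lambda/4)<0$. So $z<1$ on $[0,T]$.

For $t\ge1$, \eqref{eq:q} gives $q\ge W/10$. Therefore $\dot z\ge\frac\lambda{40}f_1W$ and $\dot W\ge\frac\lambda{40}f_1z$. By comparison with the corresponding linear system,
\[
z(T)\ge g(0)\sinh\Big(\frac\lambda{40}\int_1^Tf_1\Big)\ge\frac{\sinh\log(3N)}N\ge1,
\]
a contradiction.

So $\hat f_1(t)<f_1(t)/2$ for some $t\le T$, and $\mathcal E_N\ge f_1(T)/(2\sqrt2)$. For $j=1$ we have $f_1(t)=1/(4+t)$ and $f_1(T)=\frac15(3N)^{-40/\lambda}$. Taking $\lambda>40/\eta$ proves (a). For $j=2$ we have $T\asymp(\log N)^4$ and $f_1(T)\asymp(\log N)^{-3}$, which proves (b). \qed

\section{Proof of Theorem~\ref{thm:centered}}\label{app:centered}

Here constants may depend on $d,b,P,\rho_0,\sigma$. We write $\epsilon=\epsilon_N$, take $N$ large, and put $\risk_\#=\frac12\E|x|^2$. Under $\rho_0$ we have $\alpha_1=0$, $J_2=\sigma'(0)\E[u_1u_2^\top]=0$ and $D_\theta\varphi_2(0;\theta)=0$. So $\Gamma=0$, $\rho_t=\rho_0$ and $\risk(\rho_t)=\risk_\#$.

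\paragraph{Linearization.} Let
\[
\chi(\theta)=\big(\sigma'(0)u_1u_2^\top,\ \psi(w_1)w_2^\top\big),\qquad z_k=(A_k,B_k)=\int\chi\,d\hat\rho_k .
\]
Note that $B_k=\E_x[x\,\alpha_1(x;\hat\rho_k)^\top]$. For a pair $z=(A,B)$ of $d\times b$ matrices, define a vector field in the coordinates $(u_1,u_2,w_1,w_2)$ by
\[
U_z(\theta)=\big(\sigma'(0)Bu_2,\ \sigma'(0)B^\top u_1,\ D\psi(w_1)Aw_2,\ A^\top\psi(w_1)\big).
\]
Assumption~\ref{as:centered} gives $\int D\chi\,U_z\,d\rho_0=Hz$, where $H(A,B)=(\kappa B,QA)$. We measure the initial sampling error by
\[
\nu=N^{-1/2}+|z_0|+\sup_{|x|\le M_0}|\alpha_1(x;\hat\rho_0)|+\Big|\int u_1\otimes u_2\otimes u_2\,d\hat\rho_0\Big|+\sup_{|z|\le1}\Big|\int D\chi\,U_z\,d\hat\rho_0-Hz\Big| .
\]
Then $\E\nu\le C/\sqrt N$. Indeed, all random terms except the supremum over $x$ are norms of finite-dimensional centered averages. For that supremum, symmetrize each coordinate and apply the contraction principle \cite[Theorem 4.12]{LT}. It states that, for independent signs $\varepsilon_i$ and $1$-Lipschitz functions $\phi_i$ vanishing at $0$,
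\[
\E\sup_x\Big|\sum_i\varepsilon_i\phi_i(\ip{w_{1,i}}{x})\Big|\le2\,\E\sup_x\Big|\sum_i\varepsilon_i\ip{w_{1,i}}{x}\Big| ,
\]
and the right side is at most $2M_0^2\sqrt N$. So $\Xi=\sqrt N\nu$ is tight.

Put $\Delta_k=\nu+\|\boldsymbol\theta^k-\boldsymbol\theta^0\|$. Suppose that $\Delta_k\le1$ and all particles lie in $B_{2M_0}$. Then $z_k$, $\sup_x|\alpha_1(x;\hat\rho_k)|$ and $\int u_1\otimes u_2\otimes u_2\,d\hat\rho_k$ are $O(\Delta_k)$. Expanding $\sigma'$ at $0$ shows that the decoder Jacobian equals $A_k+O(\Delta_k^2)$ at every latent point of size $O(\Delta_k)$. Thus $J_2=A_k+O(\Delta_k^2)$ and $\hat x=A_k\alpha_1+O(\Delta_k^3)$. Substituting into \eqref{eq:sgd} and the risk,
\begin{equation}\label{eq:lin}
|g_{k,i}|\le C\Delta_k,\qquad\E_kg_{k,i}=-U_{z_k}(\theta_i^k)+O(\Delta_k^2),\qquad\risk(\hat\rho_k)=\risk_\#-\ip{A_k}{B_k}+O(\Delta_k^3).
\end{equation}
We also have $\int D\chi\,U_z\,d\hat\rho_k=Hz+O(\Delta_k|z|)$. A Taylor expansion of $\chi$ now gives
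\begin{equation}\label{eq:z}
z_{k+1}=(I+\epsilon H)z_k+\epsilon\xi_k+O(\epsilon\Delta_k^2),\qquad\E_k\xi_k=0,\quad|\xi_k|\le C\Delta_k .
\end{equation}

In an eigenbasis of $Q$, the map $H$ splits into $2\times2$ blocks with eigenvalues $\pm\sqrt{\kappa q}$, where $q\ge0$ ranges over the eigenvalues of $Q$. Its top eigenvalue $\lambda$ is therefore semisimple. The associated spectral projector is
\[
\Pi(A,B)=\big(A^+,\tfrac\lambda\kappa A^+\big),\qquad A^+=\tfrac12P_Q\big(A+\tfrac\kappa\lambda B\big),
\]
where $P_Q$ projects on the top eigenspace of $Q$. For $V=(I+\epsilon H)/(1+\epsilon\lambda)$ we have $\|V^n-\Pi\|_\op\le Ce^{-c\epsilon n}$. Since $V^{n+1}-V^n=(V-I)(V^n-\Pi)$ and $\|V-I\|_\op\le C\epsilon$, it follows that
\begin{equation}\label{eq:V}
\sum_n\|V^{n+1}-V^n\|_\op\le C .
\end{equation}

\paragraph{Bootstrap.} Let $\gamma_k=\nu(1+\epsilon\lambda)^k$, so that $\sum_{k<n}\epsilon\gamma_k\le\gamma_n/\lambda$. Let $K_N=\lfloor\log N/(2\lambda\epsilon)\rfloor$. We will choose a large constant $C_0$ and then a small $c_0\le C_0^{-2}$. Constants written $C$ do not depend on them. Let $k^\circ$ be the first $k$ at which $\Delta_k>C_0\gamma_k$, or $\gamma_k>c_0$, or $k=K_N$.

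By \eqref{eq:lin} and induction, each particle moves by at most $CC_0c_0\le1$ up to step $k^\circ$. So \eqref{eq:lin} and \eqref{eq:z} hold for $k<k^\circ$. With $\zeta_k=g_k-\E_kg_k\in\mathcal H$, the martingale
\[
\mathcal M_n=\sum_{k<n\wedge k^\circ}\frac{\epsilon}{\gamma_{k+1}}(\xi_k,\zeta_k)
\]
has increments of norm at most $CC_0\epsilon$. As $\epsilon^2K_N\to0$, Doob's inequality shows that $\mathcal M^*=\max_n\|\mathcal M_n\|\to0$ in probability.

Let $n\le k^\circ$ with $\gamma_n\le c_0$. Divide \eqref{eq:z} by $\gamma_{k+1}$, iterate, and sum the martingale terms by parts using \eqref{eq:V}. This gives
\begin{equation}\label{eq:duhamel}
\big|z_n/\gamma_n-V^nz_0/\nu\big|\le C(\mathcal M^*+C_0^2\gamma_n).
\end{equation}
Summation by parts also gives $\|\sum_{k<n}\epsilon\zeta_k\|\le2\gamma_n\mathcal M^*$. On $\{\mathcal M^*\le1\}$, \eqref{eq:duhamel} yields $|z_k|\le C\gamma_k$ for $k\le n$. Then by \eqref{eq:lin},
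\[
\Delta_n\le\nu+C\epsilon\sum_{k<n}(|z_k|+\Delta_k^2)+2\gamma_n\le C\gamma_n .
\]
Choose $C_0$ larger than this last constant. Then on $\{\mathcal M^*\le1\}$ the first stopping condition cannot occur while $\gamma_n\le c_0$. So on this event, $\Delta_n\le C_0\gamma_n$, \eqref{eq:lin} and \eqref{eq:duhamel} hold for every $n\le K_N$ with $\gamma_n\le c_0$.

\paragraph{Conclusion.} Let $\tau_N=\log N/(2\lambda)-T_N$. If $\tau_N\to\infty$, then $\gamma_k\le\Xi e^{-\lambda\tau_N}\to0$ in probability, uniformly over $t_k\le T_N$. By \eqref{eq:lin}, the risk gap is $O(\gamma_k^2)$ and tends to zero.

Otherwise, $\tau_N\le\tau_0$ along a subsequence, for some $\tau_0\ge0$. Fix $\tau\ge\tau_0$ and let $n=\lfloor(\log N/(2\lambda)-\tau)/\epsilon\rfloor$, so that $t_n\le T_N$. Then $V^n\to\Pi$. Since $n\epsilon^2\to0$, we also have $(1+\epsilon\lambda)^n=\sqrt Ne^{-\lambda\tau}(1+o(1))$. On $\{\mathcal M^*\le1,\ \Xi e^{-\lambda\tau}\le c_0\}$, \eqref{eq:duhamel} gives
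\[
e^{\lambda\tau}z_n=\sqrt N\,\Pi z_0+o_{\mathbb P}(1)+O(\Xi^2e^{-\lambda\tau}).
\]
Hence, by \eqref{eq:lin},
\[
e^{2\lambda\tau}\big(\risk_\#-\risk(\hat\rho_n)\big)=\frac\lambda\kappa\,\big|\sqrt NA_0^+\big|^2+o_{\mathbb P}(1)+O(\Xi^3e^{-\lambda\tau}).
\]
The matrices $A_0$ and $B_0$ are independent, and the entries of $\sqrt NA_0$ have covariance $\sigma'(0)^2\varsigma_1^2\varsigma_2^2I$. By the central limit theorem, $\sqrt NA_0^+$ converges to a Gaussian matrix that is almost surely nonzero. Since $\Xi$ is tight, we can fix $c>0$ and then a large $\tau$ such that $\risk_\#-\risk(\hat\rho_n)\ge ce^{-2\lambda\tau}$ with probability at least $\frac12$ for all large $N$. So the gap does not tend to zero in probability. \qed

\end{document}
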